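# A Short Proof of Distributed State and Parameter Estimation for a Cooperatively Manipulated Planar Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a result of Franchi, Petitti and Rizzo: a connected team of at least two agents, each knowing the velocity of its contact point and the wrench it applies, can estimate the inertial parameters, the grasp geometry and the twist of a planar load in a fully distributed way. We work in their model, with noise-free signals expressed in a common frame. The proof consists of a circle fit, three orthogonal projections, and one network-wide sum of six numbers per agent. The estimates are exact after a finite time, provided that the angular rate is not constant and that no point rigidly attached to the load has constant velocity. This condition is necessary for any algorithm, and the agents can always enforce it. Finitely many step changes of the load are also handled, if the condition holds on every half-line of time.

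## I. Introduction

In this paper, we give an elementary proof of the main result of Franchi, Petitti and Rizzo [1]. That result, announced at the end of their Section II, is that the distributed estimation problem for a planar load, recalled below, is solvable on every connected network.

The proof in [1] builds two cascades of estimators, one for constant loads and one for changing loads. It combines an edge estimator with sign tracking, a distributed centroid estimator, three dynamic consensus filters, least squares stages, and nonlinear observers analyzed by Lyapunov arguments. Much of this is needed because each agent reconstructs the total wrench as a function of time.

That reconstruction can be avoided. The total impulse and the total work are sums of local terms, and the signals on which they must be regressed are available to every agent. Each agent can therefore project its own terms, and the network only has to add constants. The resulting algorithm has the following features:

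1. it uses no observer and no dynamic consensus, so no stability analysis is needed;
2. it has no leader, and the memory and cost per step of an agent depend only on its number of neighbors;
3. it runs alongside any control law;
4. with noise-free signals, it is exact in finite time along every motion that determines the load.

The last property covers the cases established in [1], and holds for arbitrary piecewise continuous wrenches. Our subject is solvability. The auxiliary statements of [1] about its particular observers and control laws, including their response to disturbances, are neither used nor reproved.

*Related works:* The closest works are [1] and its conference versions [2], [3]. From them we take the problem, the division into a kinematic and a dynamical phase, and the idea of recovering an edge vector from a velocity difference and rigidity. We know of no other proof with the same sensing.

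In [4], linear models with constant unknowns are obtained for three-dimensional loads, using gyroscopes, accelerometers and dynamic consensus on the total wrench. The methods of [5], [6] hold the load against gravity to find its mass. In [7], each agent adapts its own share of the load parameters, an idea close to our local projections. There, however, the agents have a common measurement of pose and twist, and the goal is tracking.

Our tools are classical: linearity of the dynamics in the inertial parameters [8], identification from the energy balance [9], algebraic circle fitting [10], and flooding of a maximum [11]. The obstruction in Section VII is a simple case of the undetectable changes of inertia studied in [12].

## II. Model and Problem Statement

We identify the plane with $\mathbb C$. The imaginary unit is $\mathrm j$, the conjugate of $x$ is $x^*$, and $x\times y=\operatorname{Im}(x^*y)$.

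The load has mass $m>0$, center of mass $C$, and rotational inertia $J>0$ about $C$. Its angular rate is $\omega$, the velocity of $C$ is $v_C$, and its rotation since time $0$ is $R(t)=\exp(\mathrm j\int_0^t\omega)$. A point rigidly attached to the load has position $\rho R$ relative to $C$, for a constant $\rho\in\mathbb C$. We call it *the point $\rho$*; it need not lie inside the outline of the load.

There are $n\ge2$ agents, holding distinct points $\rho_1,\dots,\rho_n$. The contact velocities are

$$
v_i=v_C+\rho_i\dot R,\qquad \dot R=\mathrm j\omega R. \tag{1}
$$

Agent $i$ applies a force $f_i$ and a torque $\tau_i$, both piecewise continuous, and no other wrench acts. With $F=\sum_i f_i$, the dynamics is

$$
m\dot v_C=F,\qquad J\dot\omega=\sum_i(\rho_iR\times f_i+\tau_i). \tag{2}
$$

Let $G$ be the centroid of the contact points and let $\rho_G=\frac1n\sum_i\rho_i$. The position of contact $i$ relative to $G$, and that of $G$ relative to $C$, are

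$$
z_i=(\rho_i-\rho_G)R,\qquad z_C=\rho_GR. \tag{3}
$$

Writing $\eta=\sum_i(z_i\times f_i+\tau_i)$ for the total torque about $G$, we have $J\dot\omega=z_C\times F+\eta$.

The communication graph is fixed, undirected and connected. As in [1], the agents know $n$, express vectors in a common frame, and compare velocities with their neighbors at equal instants. Links are thus free of delay, and a start signal relayed along them fixes $t=0$. All signals are noise-free.

**Problem** ([1]). Agent $i$ knows $v_i$, $f_i$ and $\tau_i$, and can talk to its neighbors. Find a fully distributed algorithm that gives it
$$m,\quad J,\quad z_i(t),\quad z_C(t),\quad v_C(t),\quad \omega(t).$$

*Fully distributed* means that there is no central unit, and that the number of variables stored by an agent and its cost per step depend only on its number of neighbors.

## III. Overview of the Algorithm

We call the motion *exciting* on an interval $I$ if

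- **(E1)** $\omega$ is not constant on $I$, and
- **(E2)** for every $\rho\in\mathbb C$, the velocity $v_C+\rho\dot R$ of the point $\rho$ is not constant on $I$.

All intervals have positive length, and $x\not\equiv0$ means that $x$ is nonzero on some interval.

**Theorem.** *In the model of Section II, the following hold.*

**(a)** *There is a fully distributed algorithm, prescribing no wrench, with this property: if the motion is exciting on $[0,\infty)$, then from some finite time on every agent knows its six quantities exactly.*

**(b)** *If the motion is not exciting on $[0,\infty)$, a load with a different $m$ or $J$ gives the same contact velocities under the same wrenches. No algorithm can then be correct for both loads.*

**(c)** *The motion is exciting on $I$ if, within $I$, either*

1. *$F\not\equiv0$, and on some subinterval $F=0$ and $\eta\ne0$; or*
2. *$F$ and $\eta$ are piecewise constant, and $\omega\not\equiv0$, $F\not\equiv0$, $\eta\not\equiv0$.*

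*The agents can enforce the first case with no knowledge of the load. Hence the Problem is solvable for every load and every initial twist.*

The first case of (c) contains the setting of the first algorithm of [1], whose probing input $f_i=\mathrm j k_z z_i$, $\tau_i=0$ gives $F=0$ and $\eta=k_z\sum_i|z_i|^2\neq0$. The second case is the setting in which the second algorithm is analyzed in [1, proof of Proposition 4]. For more general inputs, (b) shows that the hypothesis of (a) cannot be weakened.

The algorithm has two phases. In the kinematic phase (Section IV), each agent obtains $R$ and $\omega$ from one neighbor and builds three signals that are the same for all agents. In the dynamical phase (Section V), it projects its impulse and work on these signals, and the network adds the results. This proves (a). Parts (b) and (c) are proved in Section VII.

## IV. Kinematic Phase

### A. Estimation of $R$ and $\omega$

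Agent $i$ picks a neighbor $k$ and forms $w=v_i-v_k$ and $q(t)=\int_0^tw$. By (1),

$$
w=a\dot R,\qquad q=a(R-1),\qquad\text{where } a=\rho_i-\rho_k\ne0 .
$$

Fix $t>0$. If $q$ vanishes on $[0,t]$, then $R=1$ and $\omega=0$ there. Otherwise $q$ sweeps an arc of the circle $|q+a|=|a|$. Reading $q$ and $a$ as real column vectors $\mathbf q$ and $\mathbf a$, the equation of this circle is $2\mathbf q^\top\mathbf a=-|q|^2$. An arc lies in no line, so $\int_0^t\mathbf q\mathbf q^\top$ is invertible and

$$
\mathbf a=-\frac12\Big(\int_0^t\mathbf q\mathbf q^\top\Big)^{-1}\int_0^t|q|^2\,\mathbf q .
$$

Then $R=1+q/a$, $\dot R=w/a$ and $\omega=\dot R/(\mathrm jR)$. The agent only needs to store $q$, $w(0)$ and the two integrals, the first of which tells it which case holds.

**Result 1.** At every time $t>0$, each agent knows the current and initial values of $R$, $\dot R$ and $\omega$.

### B. Construction of the common signals

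Fix $T>0$. For continuous signals on $[0,T]$, write

$$
\Delta x(t)=x(t)-x(0),\qquad \langle x,y\rangle=\int_0^Txy^*\,dt,\qquad \|x\|^2=\langle x,x\rangle .
$$

By Result 1, every agent knows the signals

$$
s=\Delta\dot R,\qquad g=\Delta(\omega^2).
$$

A continuous real function with constant square is constant, so (E1) holds on $[0,T]$ if and only if $\|g\|>0$. Suppose that it does. Then $\|s\|>0$ too, because $|\dot R|^2=\omega^2$. Agent $i$ projects its velocity increment on $s$:

$$
r_i=\frac{\langle\Delta v_i,s\rangle}{\|s\|^2},\qquad u=\Delta v_i-r_is .
$$

By (1), $\Delta v_i=\Delta v_C+\rho_is$. Hence, with $r_C=\langle\Delta v_C,s\rangle/\|s\|^2$,

$$
r_i=r_C+\rho_i,\qquad \Delta v_C=u+r_Cs,\qquad\langle u,s\rangle=0 . \tag{4}
$$

In particular, the $r_i$ are distinct and $u$ does not depend on $i$.

The velocity increment of the point $\rho$ is $u+(r_C+\rho)s$. By orthogonality, it vanishes on $[0,T]$ exactly when $u=0$ and $\rho=-r_C$. Thus (E2) holds on $[0,T]$ if and only if $\|u\|>0$, and at most one point can violate it.

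The agents check at $T=1,2,\dots$ whether $\|g\|>0$ and, if so, whether $\|u\|>0$. They stop at the first success. If the motion is exciting on $[0,\infty)$, then (E1) holds on some bounded interval $[0,T_0]$. At most one point has constant velocity on that interval, and its velocity changes later. So the test eventually succeeds.

**Result 2.** If the motion is exciting on $[0,\infty)$, all agents stop at the same finite $T$. The signals $s,u,g$ are then nonzero and common to all agents, and (4) holds.

## V. Dynamical Phase

Agent $i$ integrates its own impulse and its own work,

$$
P_i(t)=\int_0^tf_i,\qquad W_i(t)=\int_0^t\big(\operatorname{Re}(f_i^*v_i)+\tau_i\omega\big).
$$

### A. Estimation of $m$, $z_i$, $z_C$ and $v_C$

By (2) and (4), $\sum_iP_i=m\Delta v_C=mu+mr_Cs$. Projecting on the orthogonal signals $u$ and $s$ gives

$$
m=\frac{\sum_i\operatorname{Re}\langle P_i,u\rangle}{\|u\|^2},\qquad
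r_C=\frac{\sum_i\langle P_i,s\rangle}{m\|s\|^2}. \tag{5}
$$

Let $r_G=\frac1n\sum_ir_i$. From (1), (3) and (4), at all times,

$$
z_i=(r_i-r_G)R,\qquad z_C=(r_G-r_C)R,\qquad v_C=v_i-(r_i-r_C)\dot R . \tag{6}
$$

### B. Estimation of $J$

By (1), $\operatorname{Re}(f_i^*v_i)=\operatorname{Re}(f_i^*v_C)+\omega\,(\rho_iR\times f_i)$. Together with (2), this yields the work–energy identity $2\sum_iW_i=m\,\Delta|v_C|^2+Jg$. Projecting on $g$ gives

$$
J=\frac{2\sum_i\langle W_i,g\rangle-m\,\langle\Delta|v_C|^2,g\rangle}{\|g\|^2}. \tag{7}
$$

The last inner product is local once $\rho_i=r_i-r_C$ is known, since

$$
\Delta|v_C|^2=\Delta|v_i|^2-2\operatorname{Re}\big(\rho_i^*\,\Delta(v_i\dot R^*)\big)+|\rho_i|^2g .
$$

No history has to be stored. Every inner product in Sections IV-B and V follows from the $7\times7$ Gram matrix of the signals

$$
\Delta v_i,\quad s,\quad g,\quad P_i,\quad W_i,\quad \Delta|v_i|^2,\quad \Delta(v_i\dot R^*),
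$$

which agent $i$ accumulates online up to time $T$.

**Result 3.** Through Result 1 and (5)–(7), each agent obtains its six quantities from its local data and the sum $\sum_i\xi_i$, where

$$
\xi_i=\big(r_i,\ \operatorname{Re}\langle P_i,u\rangle,\ \langle P_i,s\rangle,\ \langle W_i,g\rangle\big)\in\mathbb C\times\mathbb R\times\mathbb C\times\mathbb R=\mathbb R^6 .
$$

### C. Computation of the sum

Order $\mathbb R^6$ lexicographically. The $\xi_i$ are distinct, because the $r_i$ are. The agents perform $n$ passes, each of $n-1$ communication rounds.

At the start of a pass, an agent not yet counted holds $\xi_i$, and every other agent holds $-\infty$. In each round, every agent replaces what it holds by the maximum over itself and its neighbors. The graph has diameter at most $n-1$, so at the end of the pass everyone holds the largest uncounted vector. Everyone adds it to a running total, and its owner marks itself as counted.

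After $n$ passes every total equals $\sum_i\xi_i$. Each agent uses three vectors, a flag and two counters, and makes one comparison per neighbor in each round. With Results 1–3, this proves part (a) of the Theorem. ∎

*Remark 1.* Ordinary average consensus can replace this step if asymptotic estimates suffice. On a connected undirected graph, the protocol $\dot x_i=\sum_{k\text{ neighbor of }i}(x_k-x_i)$, started from $x_i=\xi_i$, converges exponentially to $\frac1n\sum_i\xi_i$ [13]. Formulas (5)–(7) are smooth near the true sum, so the errors in $m,J,z_i,z_C$ decay exponentially. For bounded wrenches so does the error in $v_C$, since $|\dot R|=|\omega|$ then grows at most linearly.

## VI. Loads That Change during the Task

Now let $m$, $J$ and the location of $C$ on the load jump at isolated, unknown instants. The contact points stay fixed to the load and their velocities stay continuous.

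The agents repeat the algorithm. A *cycle* consists of one window $[0,T]$ and the sum that follows it, after which the clock and the integrals are reset. Between updates, each agent holds its values of $m$ and $J$, rotates $z_i$ and $z_C$ with the load by Result 1, and sets $v_C=v_i-\mathrm j\omega(z_i+z_C)$. A cycle in which (5) returns $m=0$ is discarded.

**Proposition.** *Suppose that the motion is exciting on every half-line $[t,\infty)$. Then every cycle ends, and a cycle containing no jump gives estimates that are exact until the next jump. In particular, if there are finitely many jumps, the estimates are exact from some finite time on.*

*Proof.* Section IV uses only (1). That identity remains true across jumps if $C$ is replaced by any one point fixed to the load. Hence, in every cycle, the agents stop together after a finite time, with distinct $r_i$, and the sum terminates. In a cycle without jumps, (2) holds with constant parameters and Result 3 applies. The update rule preserves exactness by (1) and (3). ∎

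The hypothesis is needed when jumps may occur at any time. If it fails on $[t,\infty)$, a jump at time $t$ to the second load constructed below alters no measurement.

## VII. Observability and Exciting Inputs

### A. Motions that do not determine the load

*Proof of part (b).* If $\omega$ is constant, (2) remains true when $J$ is doubled.

Otherwise some point $\rho$ has constant velocity. Attach a point mass $m$ there. It needs no force to follow the motion, so the new load moves as the old one did.

Explicitly, the new load has mass $2m$, center of mass at the point $\rho/2$, and inertia $J+m|\rho|^2/2$. We have $\rho\ddot R=-\dot v_C=-F/m$ and $\ddot R=(\mathrm j\dot\omega-\omega^2)R$. Therefore

$$
2m\Big(\dot v_C+\frac\rho2\ddot R\Big)=F,
$$

$$
\sum_i\Big(\big(\rho_i-\tfrac\rho2\big)R\times f_i+\tau_i\Big)=J\dot\omega+\frac m2\,\rho R\times\rho\ddot R=\Big(J+\frac{m|\rho|^2}2\Big)\dot\omega .
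$$

These are equations (2) for the new load, with the same wrenches and contact velocities. ∎

*Remark 2.* Proposition 4 of [1] is stated under the conditions $\omega\not\equiv0$, $F\not\equiv0$, $\eta\not\equiv0$, while its proof considers stepwise constant inputs. Some such restriction is unavoidable. Take $C\ne G$ and turn the load about a stationary $G$ with $\omega=2+\sin t$. This motion is produced by $f_i=F/n$ and $\tau_i=\eta/n$, where

$$F=-m\rho_G\ddot R,\qquad \eta=(J+m|\rho_G|^2)\cos t .$$

All three conditions hold on every half-line. Yet a point mass added at $G$ changes $m$, $J$ and $z_C$ without changing any measurement.

### B. Inputs that determine the load

*Proof of part (c).* If the point $\rho$ has constant velocity on $I$, then $F=-m\rho\ddot R$ on $I$, apart from the discontinuities of the wrenches.

*Case 1.* On the given subinterval $J\dot\omega=\eta\ne0$, which proves (E1). There we also have $F=0$ and $\ddot R=(\mathrm j\dot\omega-\omega^2)R\ne0$. A point of constant velocity must thus have $\rho=0$. But then $F\equiv0$ on $I$, a contradiction. This proves (E2).

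*Case 2.* Take an interval on which $F$ is a nonzero constant. For a point of constant velocity, $\rho R$ would there be a polynomial in $t$ of degree two with constant modulus, which is impossible. This proves (E2).

Suppose that $\omega$ were constant, and hence nonzero. On an interval where $F$ and $\eta$ are constant and $\eta\ne0$, we would have $z_C\times F=-\eta$. Differentiating twice and using $\ddot z_C=-\omega^2z_C$ gives $\omega^2\eta=0$, a contradiction. This proves (E1).

Finally, to enforce Case 1, every agent applies $(f_i,\tau_i)=(0,1)$ on $[0,\frac12)$ and $(f_i,\tau_i)=(1,0)$ on $[\frac12,1]$. The motion is then exciting on $[0,1]$, whatever the load and its initial twist. ∎

## VIII. Conclusions

In the noise-free planar model, the estimation problem of [1] reduces to a local circle fit, projections of the momentum and energy balances, and one sum of constant vectors. The same argument identifies exactly the motions along which the problem can be solved. We have not analyzed noise. With noisy data, the positivity tests would need thresholds and the integral $q$ would have to be protected against drift. That analysis and the extension to three dimensions are left for future work.
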